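# Mini-batch Tempering with Finite Memory: A Sharp Trade-off for Two Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

The MINT sampler of Li and Wong reads $m=n^\tau$ observations per iteration, caches one likelihood estimate, and aims at the posterior at temperature $n/\beta$, where $\beta=n^\lambda$ and $\lambda<\tau$. We ask how much a better use of the cache can gain. We assume log likelihoods in $[0,1]$, batches of constant size drawn with replacement, and $\tau/2<\lambda<\tau<1$.

On a two-point parameter space, the best time-homogeneous sampler with a fixed number $S$ of states needs, in the worst case,
$$\exp\Big\{(1+o(1))\,\frac{\beta^2}{8m(S-1)^2}\Big\}$$
iterations to reach accuracy $1/\log n$. Polynomial time is possible exactly when $S$ is at least of order $\beta/\sqrt{m\log n}$. The upper bound uses a counter that works on any parameter space. The lower bound uses an inequality that interpolates between the Cramér–Rao and Hellman–Cover bounds.

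No pseudo-marginal chain with fresh batches converges with a better exponent than that of $S=2$. On a binary model with independent uniform proposals, MINT at time $t$ asymptotically follows the posterior with $\beta$ replaced by $\min\{\beta,\sqrt{8m\log t}\}$.

## 1 Introduction

Let $l_i(\theta)$ be the log likelihood of the $i$th of $n$ observations, and let $\mu(\theta)=\frac1n\sum_i l_i(\theta)$. For a prior $\pi_0$, the posterior at temperature $T=n/\beta$ is
$$\pi(d\theta)\propto e^{\beta\mu(\theta)}\,\pi_0(d\theta).$$
A Metropolis–Hastings (MH) step for $\pi$ needs $\mu$, and hence all the data. MINT [1] replaces $\mu$ by an average $\hat\mu$ over a batch of size $m=n^\tau$, and takes $\beta=n^\lambda$ with $\lambda<\tau$. Its batch size is constant, and in its augmented chain the estimate at the current point is kept until a proposal is accepted. Li and Wong analyze the invariant distribution and leave the rate of convergence open.

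A single batch estimates $\mu$ to within about $1/\sqrt m$, while weighing two modes requires precision $1/\beta$. When $\lambda>\tau/2$, a sampler must therefore wait for unusual batches or combine information across iterations. We find the exchange rate between waiting and remembering.

Throughout, batches consist of $m$ independent uniform draws from the data, and $l_i(\theta)\in[0,1]$. Any known bounded range reduces to this case by rescaling $\beta$. There are three contributions.

1. **A construction.** On any parameter space, we add a pending proposal and an $L$-valued counter to the state. When $\log L\ll m$ and $\beta\ll mL$, the slowdown relative to full-batch MH is at most about $L^2\exp\{\beta^2/(8mL^2)\}$ (Theorem 1).
2. **A matching lower bound.** On two points, this exponent with $L=S-1$ is optimal, constant included, among all time-homogeneous samplers with $S$ states (Theorem 2). Reversibility and exactness are not assumed. One bit of memory beyond $\theta$ divides the exponent by nine.
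3. **The place of MINT.** On two points, a pseudo-marginal chain with fresh batches converges with an exponent no better than that of $S=2$, whatever estimator it uses (Theorem 3). On a binary model with independent uniform proposals, we find the temperature that MINT has reached at each time (Theorem 4). In polynomial time it gets only to $\lambda=\tau/2+o(1)$.

## 2 Related work

**Stateless mini-batch tests.** With Gaussian noise of known variance $s^2$ in the log ratio, the penalty method [2] is exact and accepts a tie with probability about $e^{-s^2/8}$. Poisson mini-batching [3, 4] gives exact chains without normality. In our notation, the analysis in [5] bounds their slowdown by about $e^{\beta^2/(2m)}$. Our elementary test is a capped version of the Poisson test.

Zhang, Cooper and De Sa [4] prove that exact stateless MH with expected batch size $m$ has worst-case slowdown $\Omega(\beta^2/m)$, and they leave stateful algorithms open. The lower bounds in [6] allow auxiliary variables and give costs of order one pass through the data. For constant batches, Theorem 2 identifies an exponential factor on top of $\beta^2/m$ and its dependence on memory.

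**Cached estimates.** MINT and its successor [7] are pseudo-marginal chains [8]. Such chains are known to stick when the estimator is noisy [9]. Theorem 3 covers all estimators at once, by an argument close to the importance sampling bound of Chatterjee and Diaconis [10]. The behavior in Theorem 4 resembles aging in trap models [11].

**Finite-memory inference.** The closest work is that of Hellman and Cover [12], who found the best error of an $S$-state hypothesis test given unlimited time. We borrow their counter with sticky ends. Cover, Freedman and Hellman [13] studied finite samples and found the $\sqrt{\log t}$ scale for Gaussian shifts; see [14] for a survey. To our knowledge, the joint bound in time and memory in Lemma 2, and the resulting sharp exponent uniformly in $S$, are new. Machines whose rule changes with time can be far more economical [15, 16], and we do not treat them.

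## 3 Mini-batch tempering with a counter

### 3.1 The algorithm

Let $\pi_0$ be a probability measure on any parameter space. Let $q$ be a proposal that is reversible for $\pi_0$, such as a symmetric proposal under a uniform prior. Choose an integer $L\ge1$ and an accuracy $0<\varepsilon\le1/200$. Put
$$b=\frac\beta L,\qquad M=(1-\varepsilon)m,\qquad J=\lfloor\varepsilon m/2\rfloor,\qquad \kappa=\frac bM,\qquad \gamma=\frac\varepsilon L,$$
and let $w_i(\theta)=1-\kappa+\kappa\, l_i(\theta)$.

The following test uses one batch and works at inverse temperature $b$.

> **Test$(\theta\to\theta')$**
> 1. Draw $N\sim\mathrm{Poisson}(M)$. Fail if $N>m$.
> 2. Keep each of the first $N$ observations $i$ of the batch independently with probability $w_i(\theta)$.
> 3. Fail if more than $J$ were dropped or more than $m-J$ were kept.
> 4. Pass with probability $\min\{1,\prod_{i\text{ kept}}w_i(\theta')/w_i(\theta)\}$.

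A proposal is accepted once its wins exceed its losses by $L$. As in simulated tempering [17], the counter indexes intermediate distributions.

> **Algorithm 1 (one iteration).** The state is $\theta$, a counter $j\in\{0,\dots,L-1\}$, and a pending proposal $\theta'$ if $j>0$.
> 1. If $j=0$: with probability $\gamma/2$, draw $\theta'\sim q(\theta,\cdot)$ and set $j=1$ if Test$(\theta\to\theta')$ passes.
> 2. Otherwise toss a fair coin. On heads, add one to $j$ if Test$(\theta\to\theta')$ passes. On tails, subtract one if Test$(\theta'\to\theta)$ passes.
> 3. If now $j=L$, set $\theta=\theta'$ and $j=0$. Discard $\theta'$ whenever $j=0$.

The *rest chain* is the sequence of values of $\theta$ at the times when $j=0$.

### 3.2 Analysis

Let $V\le1$ be an upper bound on $\frac1n\sum_i(l_i(\theta')-l_i(\theta))^2$ over all proposed pairs, and define
$$H_L=\frac{\beta^2V}{8mL^2},\qquad \rho=\tfrac14\exp\{-(1+2\varepsilon)H_L-3\sqrt{H_L}\}.$$
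By the spectral gap we mean the infimum of the ratio of the Dirichlet form to the variance.

**Theorem 1.** *Suppose $m\ge16\varepsilon^{-2}(1+\log L)$ and $\beta\le\varepsilon mL/15$. Then:*

1. *The rest chain is reversible for a law $\tilde\pi$ with $1-\varepsilon\le d\tilde\pi/d\pi\le(1-\varepsilon)^{-1}$.*
2. *Its spectral gap is at least $\varepsilon\rho/(3L^2)$ times that of full-batch MH for $\pi$ with proposal $q$.*
3. *In stationarity, one of its steps takes at most $1+\varepsilon$ iterations on average.*

We first study the probability $a(\theta,\theta')$ that the test passes. Let
$$F(\theta)=P\{\mathrm{Poisson}(b(1-\mu(\theta)))\le J\},\qquad g(\theta)=e^{b\mu(\theta)}/F(\theta).$$

**Lemma 1.** *Under the same assumptions, $F\ge1-\varepsilon/L$ and*
$$g(\theta)a(\theta,\theta')=g(\theta')a(\theta',\theta)>0.$$
*If $\mu(\theta')\ge\mu(\theta)$, then $g(\theta')\ge g(\theta)$ and $a(\theta,\theta')\ge\rho$.*

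*Proof.* The Poisson Chernoff bound at $x=\varepsilon m/2$ gives
$$1-F\le(eb/x)^x\le e^{-x}\le\varepsilon/L.$$
Also $1/g=e^{-b}\sum_{k\le J}(b(1-\mu))^k/k!$, so $g$ is nondecreasing in $\mu$.

Any run with $N>m$ would fail step 3 anyway, so we may pretend that the batch is unlimited. Let $E_c$ refer to a Poisson sample of indices with intensities $Mc_i/n$, and let $N$ now denote its size. For any function $\Phi$ of the sample,
$$E_1\Big[\Phi\prod c_i\Big]=e^{-M(1-\bar c)}E_c[\Phi]. \tag{1}$$
Here products run over the sample, and a bar denotes an average over all $n$ observations.

Write $w_i=w_i(\theta)$ and $w_i'=w_i(\theta')$. The kept and dropped observations are independent Poisson samples, and the mean number dropped is $b(1-\mu(\theta))$. By (1),
$$a(\theta,\theta')=F(\theta)\,e^{b(1-\mu(\theta))}\,E_1\Big[\mathbf 1_{N\le m-J}\min\Big\{\prod w_i,\prod w_i'\Big\}\Big].$$
The expectation is positive and symmetric in $\theta,\theta'$. This proves the identity.

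For the lower bound, put
$$\Delta=\mu(\theta')-\mu(\theta)\ge0,\qquad c_i=\sqrt{w_iw_i'},\qquad r_i=\log(w_i'/w_i),\qquad s^2=M\,\overline{r^2}.$$
We have $\kappa\le\varepsilon/14$ and $|r_i|\le\kappa|l_i(\theta')-l_i(\theta)|/(1-\kappa)$. Hence
$$|r_i|\le\varepsilon/13,\qquad s^2\le8(1+1.2\varepsilon)H_L.$$
Let $\Lambda$ be the sum of the $r_i$ over the sample. The minimum above equals $e^{-|\Lambda|/2}\prod c_i$. Since $w_i,w_i'\le1$,
$$c_i=\tfrac12(w_i+w_i')-\tfrac12\big(\sqrt{w_i}-\sqrt{w_i'}\big)^2\ge\tfrac12(w_i+w_i')-r_i^2/8.$$
A second use of (1) gives
$$a(\theta,\theta')\ge F(\theta)\,e^{b\Delta/2-s^2/8}\,E_c\big[\mathbf 1_{N\le m-J}\,e^{-|\Lambda|/2}\big].$$

Now $E_c\Lambda=M\,\overline{cr}$ and $b\Delta=M\,\overline{2c\sinh(r/2)}$. As $|2\sinh(r/2)-r|\le|r|^3/20$ for $|r|\le1$, these differ by at most $\varepsilon s^2/260$. Moreover $\mathrm{Var}_c\Lambda\le s^2$.

By Chebyshev's inequality, $|\Lambda-E_c\Lambda|>2s$ has probability at most $1/4$, and $N>m-J$ has probability at most $4/(\varepsilon^2m)\le1/4$. Therefore
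$$a(\theta,\theta')\ge\tfrac12F(\theta)\exp\{-s^2/8-\varepsilon s^2/520-s\}\ge\rho.\qquad\blacksquare$$

*Proof of Theorem 1.* For a fixed pair, the counter is a random walk whose up and down probabilities have ratio $R=g(\theta')/g(\theta)$. By the gambler's ruin formula, the rest chain moves with kernel $\frac\gamma2q(\theta,d\theta')A(\theta,\theta')$, where
$$A(\theta,\theta')=\frac{a(\theta,\theta')}{1+R^{-1}+\dots+R^{-(L-1)}}.$$
It follows that $A(\theta,\theta')=R^LA(\theta',\theta)$, so the rest chain is reversible for $\tilde\pi\propto g^L\pi_0$. Lemma 1 gives
$$e^{\beta\mu}\le g^L\le e^{\beta\mu}/(1-\varepsilon), \tag{2}$$
which proves part 1.

If $\mu(\theta')\ge\mu(\theta)$, then $R\ge1$ and $A(\theta,\theta')\ge\rho/L$. By symmetry, for every pair,
$$g(\theta)^LA(\theta,\theta')\ge\frac\rho L\min\{e^{\beta\mu(\theta)},e^{\beta\mu(\theta')}\}.$$
The unnormalized Dirichlet form is thus at least $\gamma\rho/(2L)$ times that of full-batch MH. By (2), the unnormalized variance $\min_c\int(f-c)^2g^L\,d\pi_0$ is at most $(1-\varepsilon)^{-1}$ times its counterpart. This proves part 2.

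Let $\mathcal G(j,k)$ be the expected number of visits of the counter to $k$, starting from $j$, before it reaches $0$ or $L$. Reversibility of the walk gives $\mathcal G(1,j)=R^{j-1}\mathcal G(j,1)$. Also $\frac12a(\theta',\theta)\mathcal G(j,1)\le1$, since this is the probability of ending at $0$. The expected time at level $j$ during one rest step is therefore
$$\tfrac\gamma2a(\theta,\theta')\,\mathcal G(1,j)\le\gamma R^j.$$
Both marginals of $\pi_0(d\theta)q(\theta,d\theta')$ are $\pi_0$. By Hölder's inequality, $R^j$ has mean at most one under $\tilde\pi(d\theta)q(\theta,d\theta')$. Summing over $0<j<L$ proves part 3. $\blacksquare$

### 3.3 The counter in practice

The counter divides the exponent by $L^2$ at the price of a factor $L^2$ in front. When $\beta\ge\sqrt m$ and $m$ is large enough for Theorem 1, the choice $L=\lceil\beta/\sqrt m\rceil$ gives a slowdown of $O(\beta^2/(\varepsilon m))$. This takes about $(\lambda-\tau/2)\log_2n$ bits.

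The condition $\beta\le\varepsilon mL/15$ replaces $\lambda<\tau$, so a longer counter also allows lower temperatures. Unlike MINT, the algorithm needs a known bound on the log likelihood. We have not optimized the numerical constants outside the leading exponent.

## 4 Lower bound: sampling from two modes

### 4.1 The trade-off

Let $\theta\in\{-1,+1\}$ have the uniform prior. An *$S$-state sampler* consists of $S\ge2$ states, each labelled by a value of $\theta$, an initial distribution, and a randomized transition rule. The rule sees the current state and the log likelihood values of a fresh batch, but not the positions of those observations in the dataset.

All these ingredients may depend on $n,m,\beta,\varepsilon$. They may not otherwise depend on the data, or on the iteration number. Computation within an iteration is unrestricted. A sampler that stores $\theta$ and $k$ further bits has $S=2^{k+1}$.

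Let $t^*(S)$ be the least $t$ for which some $S$-state sampler satisfies
$$|P(\theta_s=+1)-\pi(+1)|\le\varepsilon\quad\text{for all }s\ge t,$$
on every dataset of size $n$ with log likelihoods in $[0,1]$.

**Theorem 2.** *Let $0<\varepsilon\le1/200$ and $3/\sqrt\varepsilon\le\beta\le n$, and put*
$$H=\frac{\beta^2}{8m(S-1)^2}.$$

1. *For all $m$ and $S$,*
$$t^*(S)\ge\frac{\varepsilon^3}{100}\,\frac{\beta^2}m\,e^{(1-94\varepsilon)H}.$$
*If $\beta\ge3m(S-1)$, then $t^*(S)=\infty$.*
2. *If $m\ge2025\,\varepsilon^{-2}\log\beta$ and $\sqrt m\le\beta\le\varepsilon m(S-1)/45$, then*
$$t^*(S)\le\frac{2000}{\varepsilon^2}\,\frac{\beta^2}m\,e^{(1+\varepsilon)H+3\sqrt H}.$$

Substituting the scaling of MINT gives the following.

**Corollary.** *Let $m=\lfloor n^\tau\rfloor$, $\beta=n^\lambda$ and $\varepsilon=1/\log n$, with $\tau/2<\lambda<\tau<1$. For fixed $S$,*
$$\log t^*(S)=(1+o(1))\,\frac{n^{2\lambda-\tau}}{8(S-1)^2}.$$
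*For $S=S_n$, the time $t^*(S)$ is polynomial in $n$ if and only if $S=\Omega(n^{\lambda-\tau/2}/\sqrt{\log n})$.*

### 4.2 A sensitivity inequality

A cold posterior reacts strongly to small changes in the data. The next lemma bounds how strongly a sampler can react. It applies to any model for the batches.

Let the batches be independent with law $P_\eta$, a positive differentiable family on a finite set. Let $Z=\partial_\eta\log P_\eta$ be the score of one batch. Let $G$ be an independent geometric time on $\{0,1,\dots\}$ with mean $h$.

**Lemma 2.** *For any $S$-state sampler, let $p(\eta)=P(\theta_G=+1)$ and $v=p(1-p)$. Then for every $y\ge0$,*
$$|p'(\eta)|\le2(S-1)\,v\,y+\sqrt{h\,v\;E(|Z|-y)_+^2}. \tag{3}$$

At $y=0$ this is the Cramér–Rao inequality. At $y=\max|Z|$ it is a local form of the Hellman–Cover bound.

*Proof.* Let $K$ be the transition matrix, $\nu_0$ the initial distribution, and $f$ the indicator of the label $+1$. With $z=h/(1+h)$, set
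$$\nu=(1-z)\,\nu_0(I-zK)^{-1},\qquad u=(1-z)(I-zK)^{-1}f.$$
Then $\nu$ is a probability distribution, $0\le u\le1$, and
$$p=\nu f=\nu_0u,\qquad h(\nu K-\nu)=\nu-\nu_0,\qquad h(Ku-u)=u-f. \tag{4}$$

Draw $X\sim\nu$ and make one transition to $X'$, using a batch with score $Z$. Put $U=u(X)$, $U'=u(X')$ and $D=h(U'-U)$. Differentiating the inverse matrix, as in the perturbation formula of [18], gives $p'=h\,\nu(\partial_\eta K)u$. Since $Z$ is centered and independent of $X$,
$$p'=E[DZ]. \tag{5}$$

We bound two norms of $D$. Let $\varphi$ be convex, and differentiable at the values of $u$. By (4) and convexity,
$$\begin{aligned}
h\,E\big[\varphi(U')-\varphi(U)-\varphi'(U)(U'-U)\big]
&=\nu\big[\varphi(u)+\varphi'(u)(f-u)\big]-\nu_0\big[\varphi(u)\big]\\
&\le p\,\varphi(1)+(1-p)\,\varphi(0)-\varphi(p).
\end{aligned}\tag{6}$$
Taking $\varphi(x)=x^2$ gives
$$ED^2\le hv. \tag{7}$$

The second bound counts crossings, in the manner of Tanaka's formula. Let $u_1<\dots<u_k$ be the distinct values of $u$, so $k\le S$. Let $c_j$ be the midpoint of $[u_j,u_{j+1}]$, and let $C_j$ be the event that $U$ and $U'$ lie on opposite sides of $c_j$.

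Take $\varphi(x)=|x-c_j|$. The bracket on the left of (6) equals $2|U'-c_j|\mathbf 1_{C_j}$, which is at least $(u_{j+1}-u_j)\mathbf 1_{C_j}$. The last line of (6) equals $2\min\{c_j(1-p),\,p(1-c_j)\}$, which is at most $2v$. Since $|U'-U|=\sum_j(u_{j+1}-u_j)\mathbf 1_{C_j}$, summing over $j$ gives
$$E|D|\le2(S-1)\,v. \tag{8}$$

Finally, $|DZ|\le y|D|+|D|(|Z|-y)_+$. Combine (5), (7) and (8) with the Cauchy–Schwarz inequality. $\blacksquare$

### 4.3 Proof of Theorem 2

**The binary model.** Let $x_i\in\{-1,+1\}$ and $l_i(\theta)=(1+\theta x_i)/2$. Up to an additive constant this is the logistic model $p(x\mid\theta)=\sigma(\theta x)$, where $\sigma(x)=1/(1+e^{-x})$. If the data have mean $\bar x$, then
$$\pi(+1)=\sigma(\beta\bar x).$$
A batch with sum $Y$ has probability $P_\eta=e^{\eta Y}/(2\cosh\eta)^m$, where $\tanh\eta=\bar x$. Its score is $Z=Y-m\tanh\eta$.

The attainable values of $\beta\bar x$ are at most $2$ apart. We can therefore fix two datasets with means $\pm x_0$ such that $\delta=\beta x_0\in[1,3]$. Let $\eta_0=\operatorname{artanh}x_0$. Since $x_0^2\le\varepsilon$ and $\eta_0\le x_0/(1-x_0^2)$,
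$$\delta/\eta_0\ge(1-\varepsilon)\beta. \tag{9}$$
The derivative of the logit function is at most $22.2$ on $[\sigma(-3),\sigma(3)]$. Hence
$$\operatorname{logit}(\sigma(\delta)-k\varepsilon)\ge(1-22.2\,k\varepsilon)\,\delta\qquad(k=2,3). \tag{10}$$

**Part 1.** Suppose a sampler is accurate from time $t$ on. The two datasets force $t\ge1$. Take $h=t/\varepsilon$, so that $P(G<t)\le\varepsilon$. Then $p(\pm\eta_0)$ is within $2\varepsilon$ of $\sigma(\pm\delta)$.

Let $\delta'=(1-45\varepsilon)\delta$. By (10) and continuity, there is a subinterval of $[-\eta_0,\eta_0]$ on which $\operatorname{logit}p$ passes from $-\delta'$ to $\delta'$ while staying between these values. By (9) and the mean value theorem, at some point of this subinterval
$$p'/v\ge(1-46\varepsilon)\beta\qquad\text{and}\qquad v\ge1/23.$$
This point need not correspond to a dataset, since Lemma 2 holds for every $\eta$.

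Hoeffding's inequality gives $P(|Z|>y)\le2e^{-y^2/(2m)}$, and so
$$E(|Z|-y)_+^2\le\int_0^\infty4r\,e^{-(y+r)^2/(2m)}\,dr\le4m\,e^{-y^2/(2m)}.$$
Dividing (3) by $v$, we obtain
$$(1-46\varepsilon)\beta\le2(S-1)y+\sqrt{92\,hm}\;e^{-y^2/(4m)}.$$
Choose $y=(1-47\varepsilon)\beta/(2(S-1))$. Then
$$h\ge\frac{\varepsilon^2\beta^2}{92m}\,e^{(1-47\varepsilon)^2H},$$
and $t=\varepsilon h$ gives the stated bound.

We also have $|Z|\le m(1+\sqrt\varepsilon)\le1.08m$. Taking $y=1.08m$ in (3) gives $(1-46\varepsilon)\beta\le2.16\,m(S-1)$, which forces $\beta<3m(S-1)$.

**Part 2.** Run Algorithm 1 with the proposal $\theta'=-\theta$, with $V=1$, with accuracy $\varepsilon'=\varepsilon/3$, and with
$$L=\min\{S-1,\lceil\beta/\sqrt m\rceil\}\le2\beta/\sqrt m.$$
Either $L=S-1$ and $H_L=H$, or $b\le\sqrt m\le\varepsilon m/45$ and $H_L\le1/8$. In both cases the assumptions of Theorem 1 hold with $\varepsilon'$. Below, $\gamma$ and $\rho$ are also computed with $\varepsilon'$.

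The states $(\theta,\theta',j)=(-1,+1,k)$ and $(+1,-1,L-k)$ have the same dynamics, so we identify them. This leaves a birth–death chain on $\{0,\dots,L\}$, which has at most $S$ states. Label $k$ by $+1$ if $k>L/2$ and by $-1$ otherwise, and start at $0$.

In the interior, the chain moves up with probability $p_\uparrow=a(-1,+1)/2$ and down with probability $p_\downarrow=a(+1,-1)/2$. At the ends these probabilities are multiplied by $\gamma$. With $R=p_\uparrow/p_\downarrow$, the stationary weights are
$$1/\gamma,\quad R,\quad\dots,\quad R^{L-1},\quad R^L/\gamma.$$
The interior has mass at most $\gamma L=\varepsilon'$, and conditionally on the ends the law is $\tilde\pi$. The stationary label is therefore within $2\varepsilon'$ of $\pi$.

To bound the convergence time from every start, assume by symmetry that $\mu(+1)\ge\mu(-1)$. Then $R\ge1$ and $p_\uparrow\ge\rho/2$. The expected passage time from $k$ to $k+1$ is the total weight of $\{0,\dots,k\}$ divided by $R^kp_\uparrow$. It is thus at most $(1/\gamma+k)/p_\uparrow$, and the expected time from $0$ to $L$ is at most $4L^2/(\varepsilon'\rho)$.

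Every move has probability at most $1/2$, so copies of the chain can be coupled without crossing. They have all met once the copy started at $0$ reaches $L$. By Markov's inequality, the chain is within $\varepsilon'$ of stationarity from time $\lceil4L^2/(\varepsilon'^2\rho)\rceil$ on. In both cases for $L$, this time is at most the stated bound. $\blacksquare$

## 5 Cached likelihood estimates

### 5.1 Background

If MINT recomputes both of its estimates at every iteration, then on two points it is a two-state sampler and Theorem 2 applies. The augmented chain analyzed in [1] keeps the current estimate, so it has many states. We show that they do not improve the exponent.

### 5.2 Arbitrary estimators

A *pseudo-marginal chain with fresh batches* holds a pair $(\theta,B)$, where $B$ is a batch, and uses a weight $W(\theta,B)\ge0$. It starts with a fresh batch and draws another for each proposal. Its invariant law is proportional to $W(\theta,B)P(B)$, where $P$ is the law of a batch.

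The function $W$ is arbitrary and need not be unbiased, but it depends on the data only through the observed values in $B$. MINT uses $W=e^{\beta\hat\mu}$.

**Theorem 3.** *Consider the binary model with $0<\varepsilon\le1/200$ and $3\sqrt{m/\varepsilon}\le\beta\le n$. Suppose that, on every dataset, the $\theta$-marginal of the invariant law is within $\varepsilon$ of $\pi$, and the law of $(\theta_t,B_t)$ is within $\varepsilon$ of the invariant law in total variation. Then*
$$t+1\ge\frac\varepsilon2\exp\Big\{(1-138\varepsilon)\frac{\beta^2}{8m}\Big\}.$$

*Proof.* Use the two datasets of Section 4.3. Call a batch *typical* if $|Y|\le y$, where
$$y=mx_0+\sqrt{2m\log(2(t+1)/\varepsilon)}.$$
By Hoeffding's inequality, all $t+1$ batches drawn by time $t$ are typical with probability at least $1-\varepsilon$. The invariant law therefore gives atypical batches mass at most $2\varepsilon$.

Condition each of the two invariant laws on a typical batch. The resulting probabilities of $\theta=+1$ are within $3\varepsilon$ of $\sigma(\pm\delta)$. By (10), their logits differ by at least $2(1-67\varepsilon)\delta$.

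On the other hand, the conditional odds equal
$$\frac{E_\eta[W(+1,B);\ |Y|\le y]}{E_\eta[W(-1,B);\ |Y|\le y]},$$
and $P_{\eta_0}/P_{-\eta_0}=e^{2\eta_0Y}$. So the logits differ by at most $4\eta_0y$.

With (9) this gives $y\ge(1-68\varepsilon)\beta/2$. Since $mx_0\le3m/\beta\le\varepsilon\beta/3$,
$$2m\log(2(t+1)/\varepsilon)\ge(1-69\varepsilon)^2\beta^2/4.\qquad\blacksquare$$

### 5.3 The temperature reached by MINT

Theorem 3 concerns the whole augmented state. For MINT we can also describe $\theta_t$ alone.

**Theorem 4.** *Run MINT, with its estimate cached, on the binary model. Let the starting point and all proposals be independent and uniform on $\{-1,+1\}$. Let $m=\lfloor n^\tau\rfloor$ and $\beta=n^\lambda$ with $\tau/2<\lambda<\tau<1$, and let $t=t_n\to\infty$. Then, uniformly over datasets,*
$$P(\theta_t=+1)-\sigma(\beta_t\bar x)\to0,\qquad\text{where }\ \beta_t=\min\{\beta,\sqrt{8m\log t}\}.$$

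*Proof.* We prove this uniformly over real $\bar x\in(-1,1)$. The endpoints follow by continuity. Note that $\sqrt m\ll\beta_t\ll m$.

Give a proposal $\theta$ with batch sum $Y$ the *height* $\xi=\theta Y$. Its weight is proportional to $e^{\zeta\xi}$, where $\zeta=\beta/(2m)$. Proposed heights are independent, with the symmetric law
$$Q(y)\propto P_0(Y=y)\cosh(\eta y).$$
Acceptance depends on the proposals only through their heights. Writing $\xi_t$ for the cached height, we therefore have
$$P(\theta_t=+1\mid\xi_t)=\sigma(2\eta\xi_t). \tag{11}$$

We use the monotone coupling for independence samplers [19], with a cap $c\le\infty$. Run a second chain with the same acceptance variables, replacing each proposed height $\xi'$ by $\min(\xi',c)$. If it starts at or below $\min(\xi_0,c)$, it stays at or below the first chain. Indeed, when the first chain accepts, so does the second. When the first rejects, the proposed height lies below its current height.

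*Upper bound on $\xi_t$.* Suppose $\beta_t\bar x$ is bounded, so that $m|\eta|=o(\beta_t)$. A union bound over the $t+1$ heights gives
$$\xi_t\le(1+o_P(1))\sqrt{2m\log t}+m|\eta|.$$
The stationary height has law proportional to $Q(y)e^{\zeta y}$, which stochastically dominates $Q$. By the coupling with $c=\infty$, it also dominates $\xi_t$. This law is a mixture of the laws of $Y$ under $P_{\zeta+\eta}$ and $P_{\zeta-\eta}$. Both have mean at most $\beta/2+m|\eta|$ and variance at most $m$. The two bounds together give $\xi_t\le(1+o_P(1))\beta_t/2$.

*Lower bound on $\xi_t$, for every $\bar x$.* Fix $\alpha\in(0,1)$ and put
$$y_1=(1-\alpha)\beta_t/2,\qquad y_2=(1-\alpha/2)\beta_t/2.$$
Use the cap $c=y_2$. A proposal of height at least $y_2$ sends the capped chain to $y_2$ from any state. By the classical moderate deviation estimate for the binomial distribution, valid for $\sqrt m\ll y_2\ll m$, such a proposal has probability at least
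$$\tfrac12P_0(Y\ge y_2)=e^{-(1+o(1))y_2^2/(2m)}\ge t^{-(1-\alpha/2)^2+o(1)}.$$
So at time $t$ the capped chain is within $o(1)$ of its invariant law. That law gives a proposed height $y$ the weight $Q(y)e^{\zeta\min(y,y_2)}$. We show that it puts mass $o(1)$ below $y_1$.

By symmetry of $Q$, the mass of $\{y\le-y_1\}$ is at most $e^{-2\zeta y_1}=o(1)$. Since $\cosh(\eta y)$ increases with $|y|$, the mass of $\{|y|<y_1\}$ is at most
$$P_\zeta(Y<y_1)\big/P_\zeta(y_1\le Y\le y_2). \tag{12}$$
For large $n$ and attainable $y\le y_2$,
$$\frac{P_\zeta(Y=y+2)}{P_\zeta(Y=y)}=e^{\beta/m}\,\frac{m-y}{m+y+2}\ge e^{\alpha\beta/(4m)}.$$
Apply this $\lfloor(y_2-y_1)/2\rfloor$ times. Since $\beta\beta_t/m\to\infty$, we get $P_\zeta(Y<y_1)=o(1)\,P_\zeta(Y\le y_2)$, so (12) tends to zero. Hence $P(\xi_t<y_1)\to0$ uniformly in $\bar x$.

*Conclusion.* Any sequence of means has a subsequence along which $\beta_t\bar x$ converges in $[-\infty,\infty]$. If the limit is finite, the two bounds show that $2\eta\xi_t$ converges to it in probability. If it is infinite, the lower bound and $|\eta|\ge|\bar x|$ give the same conclusion. Now apply (11). $\blacksquare$

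On this model, MINT is asymptotically accurate exactly when $\log t\ge(1-o(1))\beta^2/(8m)$. It attains the optimal exponent for two states, while a four-state counter attains one ninth of it. Before that time, the temperature of MINT is set by the length of the run, and raising $\lambda$ has no first-order effect.

## 6 Conclusions and future work

For two modes with bounded log likelihoods, constant batches and $\tau/2<\lambda<\tau$, having $S$ states multiplies the batch size in the optimal exponent by exactly $(S-1)^2$. A cached pseudo-marginal estimate gives none of this gain. A counter of $O(\log n)$ bits reaches the whole range in polynomial time.

Three restrictions matter.

- **Constant batches and a fixed rule.** An occasional batch of size $\beta^2$ would remove the exponential factor. Rules that change with time are not covered.
- **$S$ counts the whole state.** A continuous parameter could hide a counter in its low-order digits. Theorem 2 therefore limits general-purpose rules that must also handle two points, rather than every sampler on a continuous space.
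- **The modes must differ on individual observations.** The multimodal examples in [1] have modes related by label switching, with identical likelihoods. Our lower bounds do not apply to moves between such modes.

It remains open to find the corresponding trade-off for annealing schedules, and the sharp exponent when $\beta$ is comparable to $m(S-1)$.
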